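# A Short Proof that the Relaxed Densest Ball Problem Is Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Eiron and Simon proved that, for every fixed margin $\mu>0$, one can find in polynomial time a unit ball that contains at least as many input points as any ball of radius $1-\mu$. The dimension is part of the input.

We derive this theorem from one extremal choice and one elementary identity. The proof needs no smallest enclosing balls, no convexity, no random sampling and no convergence analysis.

It also sharpens the original bound. It suffices to try the averages of about $1/\mu$ input points as centers, where the original analysis asks for about $1/\mu^2$. The number of points that we obtain is the least possible for this algorithm.

## 1 Introduction

A basic task in unsupervised learning is to locate a small region in which a sample is concentrated. When the regions are Euclidean unit balls, Ben-David, Eiron and Simon [5] showed that the best region is $\mathcal{NP}$-hard to find, even approximately. They therefore proposed a relaxed task, governed by a margin $\mu>0$:

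> *Given finitely many points in $\Re^n$, find a ball of radius $1$ that covers at least as many of them as every ball of radius $1-\mu$ does.*

Their main theorem [5, Theorem 5.2] says that every fixed positive margin makes this task tractable. We give a new proof of that theorem. Their hardness reductions and their treatment of cubes are separate results, which we neither use nor revisit.

The algorithms in [5] try all candidate centers determined by $k$ input points. The difficulty is to show that some $k$ independent of $n$ suffices. The shortest argument in [5] first proves that the center of a smallest enclosing ball lies in the convex hull of the points on its boundary. It then approximates this center by an average of $k$ points, using Maurey's probabilistic lemma [11]. The radius grows by a factor $1+1/\sqrt{k}$.

Later work on enclosing balls yields other proofs. Bădoiu, Har-Peled and Indyk [3] and Bădoiu and Clarkson [1] build small *core-sets* by repeatedly adding a far point, and they measure progress through the optimality condition for smallest balls. The simplest earlier arguments known to us move a center step by step towards uncovered points and then bound the number of steps. Examples are the gradient iteration of [1], the method of Panigrahy [9], the Frank–Wolfe analyses of Clarkson [7] and Yıldırım [13], and the perceptron-like argument of Mahpud and Sheffet [8]. Enumerating the points that such an iteration may select solves the relaxed problem; see also the approximation scheme of Shenmaier [12].

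Our proof has no iteration, and it never estimates the distance to an optimal center. It can be summarized as follows:

> *From the set to be covered, choose $k+1$ points with the largest sum of squared mutual distances. Discard the one nearest to their average. The average of the other $k$ is a good center, because no point of the set is farther from it than the discarded one.*

The radius grows by a factor of only $1+1/k$, and the only tool is the expansion of a square.

The closest earlier work is the optimal core-set theorem of Bădoiu and Clarkson [2]. They reach the same factor $1+1/k$ with the center of the smallest ball around $k$ points, so the exponent in our running time is not new. They also argue by exchanging one point for another, but their objective is the radius of the smallest ball, and its analysis requires geometric lemmas about simplexes. Our objective is a multiple of the variance, whose weighted version is the well-known dual objective of the smallest ball problem [7, 13]. Exchange arguments for sums of squared distances appear in the Tverberg-type theorems of Pirahmad, Polyanskii and Vasilevskii [10] and of Barabanshchikova and Polyanskii [4], and in local search for diverse subsets [6]. Our contribution is the observation that, with this objective, the exchange argument takes a few lines and attains the optimal factor with an unweighted average. We have not seen this in the literature.

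Section 2 fixes the definitions and records the identity that we need. Section 3 proves the theorem. Section 4 shows that the analysis is tight, and Section 5 collects some consequences.

## 2 Definitions and Basic Results

### 2.1 The Relaxed Densest Ball Problem

We write $\bar B(c,r)=\{x\in\Re^n:\|x-c\|\le r\}$, where the norm is Euclidean. An input to the *Densest Closed Ball* problem (DCB) is a pair $(n,P)$, where $P$ is a multi-set of $m\ge1$ points in $\Re^n$. Points of $P$ are always counted with multiplicity. Coordinates are rational numbers written in binary; real coordinates with unit-cost arithmetic would do equally well.

Following [5], a set $h$ contains a point $x$ *with margin* $\mu$ if $\bar B(x,\mu)\subseteq h$. For $h=\bar B(c,1)$ this means that $\|x-c\|\le1-\mu$.

**Definition 2.1** *For $\mu>0$, let*
$$V_\mu(n,P)=\max_{c\in\Re^n}\,|P\cap\bar B(c,1-\mu)|.$$
*An algorithm* solves the $\mu$-relaxation of DCB *if, on every input $(n,P)$, it outputs a center $z$ with $|P\cap\bar B(z,1)|\ge V_\mu(n,P)$.*

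### 2.2 Centers of Gravity

The *center of gravity* of points $a_1,\dots,a_\ell$, not necessarily distinct, is $g=(a_1+\dots+a_\ell)/\ell$. For every $x\in\Re^n$ it satisfies the classical identity
$$\sum_{i=1}^{\ell}\|x-a_i\|^2=\ell\,\|x-g\|^2+\sum_{i=1}^{\ell}\|g-a_i\|^2. \tag{1}$$
To see this, write $x-a_i=(x-g)+(g-a_i)$ and expand the squares. The mixed terms add up to zero because $\sum_i(g-a_i)=0$.

## 3 Computation of Dense Balls by Averaging

We now prove the theorem of Ben-David, Eiron and Simon.

**Theorem 3.1** *For every fixed $\mu>0$, there is a polynomial time algorithm that solves the $\mu$-relaxation of DCB. More precisely, Algorithm 3.2 with parameter $k$ solves it whenever $\mu\ge1/(k+1)$.*

Subsection 3.1 describes the algorithm, Subsection 3.2 supplies the geometric fact behind it, and Subsection 3.3 combines the two.

### 3.1 The Algorithm

We use the Center-of-Gravity algorithm of [5], run directly with balls of radius $1$.

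**Algorithm 3.2:** The integer $k\ge1$ is fixed, and the input is $(n,P)$.

1. For every $k$-tuple of points from $P$, repetitions allowed, compute its center of gravity $z$ and count the points of $P$ in $\bar B(z,1)$.
2. Output a center $z$ with the largest count.

### 3.2 A Covering Lemma

**Lemma 3.3** *Let $S\subseteq\bar B(c,r)$ be finite and non-empty, and let $k\ge1$. Then there are points $q_1,\dots,q_k\in S$, not necessarily distinct, whose center of gravity $z$ satisfies*
$$S\subseteq\bar B\bigl(z,(1+1/k)\,r\bigr).$$

**Proof:** Choose a tuple $(q_0,\dots,q_k)\in S^{k+1}$ that maximizes
$$D=\sum_{0\le i<j\le k}\|q_i-q_j\|^2,$$
and let $y$ be its center of gravity. Number the points so that $q_0$ is nearest to $y$. By (1),
$$(k+1)\,\|y-q_0\|^2\le\sum_{i=0}^k\|y-q_i\|^2\le\sum_{i=0}^k\|c-q_i\|^2\le(k+1)\,r^2.$$
Let $z$ be the center of gravity of $q_1,\dots,q_k$. Since $(k+1)y=q_0+kz$, we have $q_0-z=(1+1/k)(q_0-y)$. Therefore
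$$\|q_0-z\|\le(1+1/k)\,r. \tag{2}$$

Now let $p\in S$. By (1) again, replacing $q_0$ with $p$ changes $D$ by
$$\sum_{i=1}^k\|p-q_i\|^2-\sum_{i=1}^k\|q_0-q_i\|^2=k\,\|p-z\|^2-k\,\|q_0-z\|^2.$$
Since $D$ is maximal, this change is not positive. Hence $\|p-z\|\le\|q_0-z\|$, and (2) finishes the proof. □

### 3.3 Analysis of the Algorithm

**Proof of Theorem 3.1:** Fix $k\ge1$ with $\mu\ge1/(k+1)$, for instance $k=\max\{1,\lceil1/\mu\rceil-1\}$. Then $(1+1/k)(1-\mu)\le1$.

If $V_\mu(n,P)=0$, as happens for $\mu>1$, every output is correct. Otherwise, let $S$ be the set of input points in a ball of radius $1-\mu$ that attains $V_\mu(n,P)$. By Lemma 3.3, one of the centers $z$ examined in Step 1 satisfies $S\subseteq\bar B(z,1)$. Its count is at least $V_\mu(n,P)$, and hence so is the count of the output.

The algorithm examines $m^k$ tuples. For each tuple and each $p\in P$, it tests whether $\|kp-(q_1+\dots+q_k)\|^2\le k^2$. In total this takes $O(m^k(m+k)n)$ arithmetic operations on numbers of polynomial length. For fixed $\mu$, the running time is thus polynomial in the size of the input. □

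## 4 Tightness of the Analysis

The proof of the theorem is complete. We add that its condition on $\mu$ cannot be weakened. The example is the regular simplex, which plays the same role in [2] and [5].

**Theorem 4.1** *If $0<\mu<1/(k+1)$, then Algorithm 3.2 with parameter $k$ does not solve the $\mu$-relaxation of DCB. Neither does any algorithm whose output always lies in the affine hull of at most $k$ input points.*

**Proof:** Let $P$ consist of the points $p_i=a\bigl(e_i-\frac1{k+1}\sum_je_j\bigr)$, where $e_0,\dots,e_k$ is the standard basis of $\Re^{k+1}$. These points have the common norm $r=a\sqrt{k/(k+1)}$, and $p_i\cdot p_j=-r^2/k$ for $i\ne j$. Choose a rational $a>0$ such that $k/(k+1)<r\le1-\mu$. Then $V_\mu(k+1,P)=k+1$.

An affine combination $z$ of at most $k$ input points omits some $p_i$, so that $p_i\cdot z=-r^2/k$. By the Cauchy–Schwarz inequality,
$$\|p_i-z\|\ge\frac{p_i\cdot(p_i-z)}{r}=(1+1/k)\,r>1.$$
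Thus $\bar B(z,1)$ contains at most $k$ points of $P$. □

## 5 Conclusions

We close with two further consequences of Lemma 3.3.

- Theorem 3.1 also holds for open balls, if Step 1 counts the points in the open unit ball around $z$. Indeed, the finitely many input points that an open unit ball contains with margin $\mu$ lie in a closed ball of some radius $r<1-\mu$. Then $(1+1/k)r<1$, and the same proof applies.

- The guarantees in [5] are stated for a ball of radius $1+R$ that competes with all unit balls. With $k$ points per candidate center, that paper obtains $R=1/\sqrt k$ for centers of gravity. For its Smallest-Ball and Equal-Distance algorithms it obtains $R=\sqrt{(n-k+1)/(kn)}$. Lemma 3.3 with $r=1$ shows that centers of gravity already achieve $R=1/k$. This is at least as good as the first bound for all $k$. It is at least as good as the second for all $k\le n$, because
$$\frac{n-k+1}{kn}-\frac1{k^2}=\frac{(k-1)(n-k)}{k^2n}.$$

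## References

[1] Mihai Bădoiu and Kenneth L. Clarkson. Smaller core-sets for balls. In *Proceedings of the 14th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

[2] Mihai Bădoiu and Kenneth L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1):14–22, 2008.

[3] Mihai Bădoiu, Sariel Har-Peled, and Piotr Indyk. Approximate clustering via core-sets. In *Proceedings of the 34th Annual ACM Symposium on Theory of Computing*, pages 250–257, 2002.

[4] Polina Barabanshchikova and Alexander Polyanskii. Tight colorful no-dimensional Tverberg theorem. arXiv:2408.05814, 2024.

[5] Shai Ben-David, Nadav Eiron, and Hans Ulrich Simon. The computational complexity of densest region detection. *Journal of Computer and System Sciences*, 64(1):22–47, 2002. Statement numbers refer to the manuscript of March 5, 2001.

[6] Alfonso Cevallos, Friedrich Eisenbrand, and Rico Zenklusen. Local search for max-sum diversification. arXiv:1607.04557, 2016.

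[7] Kenneth L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), Article 63, 2010.

[8] Bar Mahpud and Or Sheffet. A differentially private linear-time fPTAS for the minimum enclosing ball problem. arXiv:2206.03319, 2022.

[9] Rina Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.

[10] Olimjoni Pirahmad, Alexandr Polyanskii, and Alexey Vasilevskii. Intersecting diametral balls induced by a geometric graph. *Discrete & Computational Geometry*, 71(2):480–497, 2024.

[11] Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Palaiseau, Exposé V, 1981.

[12] Vladimir Shenmaier. Complexity and approximation of the smallest $k$-enclosing ball problem. *European Journal of Combinatorics*, 48:81–87, 2015.

[13] E. Alper Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization*, 19(3):1368–1391, 2008.
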